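# Escape Speed Determines the Wasserstein Error of Blowfish-Private Data Synthesis up to a Polylogarithmic Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Blowfish privacy, the edges of a policy graph list the substitutions that a release must hide. Hu, Ramesh Babu, and Milani recently showed that a soft vote, BF-Soft, turns a policy with short edges into less noise for data synthesis. Their analysis bounds the sensitivity of one statistic. It leaves open how accurate synthetic data can be under a given policy, by any method.

We answer this up to a polylogarithmic factor for worst-case expected 1-Wasserstein error, bounded adjacency without public constraints, and zCDP budgets $\rho\le1$. For every policy graph on every $N$-point metric space, we define a packing quantity $\Lambda$ from the speed at which protected substitutions escape small balls. Every mechanism has error at least $\Lambda/64$, and a mechanism that smooths votes along the policy graph has error $O(\log^{3/2}N)\,\Lambda$. The exponent $3/2$ cannot be lowered.

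For threshold policies on a fixed schema with at least three finely discretized numeric attributes, we determine the error up to constants. It is attained either by per-record noise or by one round of BF-Soft followed by a projection. For other policies, BF-Soft can have constant error on $n$ records however it is tuned, although error $O(\log^3n/(n\sqrt\rho))$ is attainable.

## 1 Introduction

Differential privacy (DP) hides every replacement of one record by another. Blowfish privacy [15] hides only the replacements that form edges of a *policy graph*. A data owner who accepts this weaker guarantee expects better synthetic data in return, and needs to know how much better it can be.

Hu, Ramesh Babu, and Milani [17] study this exchange for synthesizers in which private records vote for candidate records. A nearest-neighbor vote keeps its worst-case sensitivity as soon as one policy edge crosses a decision boundary. Their softmax vote, BF-Soft, has sensitivity at most $\sqrt2\tanh(r/2\tau)$. Here $\tau$ is the temperature and the *reach* $r$ is the length of the longest policy edge. They prove this bound tight for their vote. They also find that its benefit fades at weak privacy budgets and when a binary attribute is protected.

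A tight sensitivity bound does not limit other mechanisms, and it does not account for the accuracy lost to smoothing. This leads to our question: *what is the smallest error that any synthesizer can achieve under a given policy, and which feature of the policy decides it?*

We measure error in the 1-Wasserstein distance of the metric used by the vote. The deciding feature is a local, multi-step version of reach. Let $\ell(v,t)$ be the number of protected substitutions needed to move a record at $v$ by distance at least $t$. We call $t/\ell(v,t)$ the *escape speed*. For $n$ records and budget $\rho$, put

$$
\Lambda=\sup_{t>0}\ \max_{S}\ \min\Big\{t,\ \frac1{n\sqrt\rho}\sum_{v\in S}\frac{t}{\ell(v,t)}\Big\},\tag{1}
$$

where $S$ ranges over sets of at most $n$ points at pairwise distance at least $2t$. Reach records only the largest escape speed. Formula (1) adds the speeds over separated locations, and no hidden database or mechanism appears in it.

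We make the following contributions. All assume a finite domain, bounded adjacency without public constraints, and $0<\rho\le1$.

- *A lower bound for every mechanism.* Under any policy graph on any metric domain, the worst-case expected error is at least $\Lambda/64$ (Theorem 2).

- *A nearly matching mechanism.* On a domain of size $N$, our mechanism BF-Escape has error $O(\log^{3/2}N)\,\Lambda$, with an absolute constant (Theorem 7). We assume nothing about dimension, connectivity, or how the graph relates to the metric. The exponent $3/2$ is best possible (Proposition 8).

- *The limit of improvement for threshold policies.* On a fixed schema with $p\ge3$ finely discretized numeric attributes, and for $n\sqrt\rho\ge1$, the optimal error has order
$$\min\Big\{\frac r{\sqrt\rho},\ \Big(\frac r{n\sqrt\rho}\Big)^{1/(p+1)},\ \Big(\frac1{n\sqrt\rho}\Big)^{1/p}\Big\}.$$
One round of BF-Soft followed by a projection attains the last two terms. No mechanism gains more than a constant factor from the policy if $\rho\ge n^{-2}r^{-2p}$ or if a binary attribute is protected (Theorem 9).

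- *Policies for which reach is the wrong parameter.* On a policy with two attributes, the methods of [17] have error $\Omega((n\sqrt\rho)^{-1/2})$, while the optimum is $\tilde O(1/(n\sqrt\rho))$. With $O(\log n)$ attributes, their error can be constant against an optimum of the same order (Proposition 10).

Section 2 fixes definitions and Section 3 discusses earlier work. Section 4 describes the mechanism, Section 5 proves the characterization, and Section 6 applies it to BF-Soft. Appendix A completes the proofs that are only sketched in the text.

## 2 Preliminaries

We recall the privacy notion, the error measure, and the votes of [17].

### 2.1 Blowfish Privacy and zCDP

Let $(\mathcal T,d)$ be a metric space with $N\ge2$ points, and let $L=\lceil\log_2N\rceil+1$. Balls $B(v,t)$ are open. A set is *$s$-separated* if distinct points in it are at distance at least $s$. A database $D$ is a multiset of $n$ records $x_1,\dots,x_n\in\mathcal T$, with $n$ public. Its histogram is $H(D)=\sum_ie_{x_i}$.

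A *policy graph* is an undirected graph $G$ on $\mathcal T$ with at least one edge. We write $d_G$ for its hop distance, which is $\infty$ between components. Its reach $r$ is the largest $d(u,v)$ over its edges. Two databases are *neighbors* if one arises from the other by moving one record along one edge.

A mechanism is *$(\rho,G)$-private* if, for all neighbors and all $\alpha>1$, its two output laws have Rényi divergence of order $\alpha$ at most $\rho\alpha$. This is the zero-concentrated (zCDP) form of Blowfish privacy used in [17]. The complete graph gives standard zCDP. Throughout, $0<\rho\le1$.

We use four facts from Bun and Steinke [7]. Their proofs apply to any symmetric neighbor relation.

1. Budgets add under adaptive composition, and post-processing is free.
2. Databases joined by $k$ neighbor steps give output laws with KL divergence at most $k^2\rho$.
3. Likelihood ratios in $[e^{-\epsilon},e^{\epsilon}]$ give budget $\epsilon^2/2$.
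4. The Rényi divergence of order $\alpha$ between $\mathcal N(z,\sigma^2I)$ and $\mathcal N(0,\sigma^2I)$ is $\alpha\|z\|_2^2/(2\sigma^2)$.

### 2.2 Wasserstein Error

For $\xi\in\mathbb R^{\mathcal T}$ with zero sum, let $\|\xi\|_W$ be the supremum of $\langle f,\xi\rangle$ over 1-Lipschitz functions $f$. By Kantorovich duality, $W_1(\mu,\nu)=\|\mu-\nu\|_W$. The *error* of a mechanism $\mathcal M$ that outputs a probability vector on $\mathcal T$ is

$$\max_D\ \mathbb E\,W_1\big(H(D)/n,\ \mathcal M(D)\big).$$

Let $\mathrm{Err}(G)$ be the infimum of this error over $(\rho,G)$-private mechanisms. Adding edges cannot decrease it.

Our upper bounds output $n$ synthetic records. For a vector $\tilde H$ with sum $n$, let $\mathrm{Proj}(\tilde H)$ be a database of size $n$ whose histogram is nearest to $\tilde H$ in $\|\cdot\|_W$. By the triangle inequality, its Wasserstein distance from $D$ is at most

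$$\tfrac2n\,\|\tilde H-H(D)\|_W.\tag{2}$$

### 2.3 Hard and Soft Votes

In each round of Algorithm 1 of [17], the records vote over candidates computed from earlier releases. The summed votes are released with independent Gaussian noise.

*Hard* gives each record's vote to its nearest candidate. It calibrates to sensitivity $\sqrt2$ if some policy edge changes the nearest candidate, and to $0$ otherwise.

*BF-Soft* splits the vote of $x$ in proportion to $e^{-d(x,c)/\tau}$. For any candidates, the votes of two points within distance $r$ differ in $\ell_2$ by at most $\sqrt2\,q$, where $q=\tanh(r/2\tau)$ [17, Section 5.4]. BF-Soft calibrates to this bound.

## 3 Related Work

We compare our results with work on Wasserstein synthesis, policy graphs, and metric privacy, and then credit the techniques we adapt.

*Wasserstein synthesis under standard DP.* Boedihardjo, Strohmer, and Vershynin [4] bound the error on compact metric spaces through covering and packing numbers. He, Vershynin, and Zhu [16] attain $(\epsilon n)^{-1/p}$ on $[0,1]^p$ for $p\ge2$. Feldman et al. [8] give density estimators on finite metric spaces that are instance-optimal up to polylogarithmic factors. More recent mechanisms adapt to the geometry of the data [14, 25]. González, Fanti, and Ramdas [11] and McMillan, Talwar, and Zhou [23] give Wasserstein guarantees for variants of Private Evolution [22]. All of these protect every substitution, so every finite $\ell(v,t)$ equals one. In that case (1) reduces to a packing bound of the kind in [4].

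*Policy-aware mechanisms.* Haney, Machanavajjhala, and Ding [12] answer a linear workload by moving it to the edges of the policy graph or of a subgraph with small stretch. Their reduction covers all mechanisms for tree policies. For general policies, their lower bound concerns matrix mechanisms. Ours holds for all mechanisms and all graphs. It also depends on $n$, which matters when the domain is much larger than the database. The closest work to ours is [17], which bounds sensitivity and evaluates error experimentally.

*Metric relaxations.* Boedihardjo, Strohmer, and Vershynin [5] ask for the optimal accuracy when privacy and accuracy are measured in two metrics. They settle the case of equal metrics on a connected space and the case of an ultrametric accuracy metric. On databases, our two metrics are the number of policy steps and $W_1$, and in general neither case applies. Remark 1 treats this family up to logarithms.

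Their Theorem 6.3 already gives the exponent $1/(p+1)$, for measures on the cube that are private with respect to $W_1$ itself. Imola, Roy Chowdhury, and Chaudhuri [18] study a related user-level notion. Theorem 9 adds the lower bound for $n$ records under policies that may protect only one attribute, the two transitions out of that regime, and the optimality of BF-Soft within it.

*Techniques.* Our lower bound is a private Assouad argument [1], related to the packing arguments of [13]. The vote is a Whitney-type partition of unity, as used for Lipschitz extension [19, 21]. Noise on edges comes from [12], and spanners also appear in location privacy [6]. Our network combines greedy spanners [2] with hierarchies of nets [9]. The first step of the mechanism is the exponential mechanism [24] applied per record, as in [3], and locating data coarsely before clipping it is standard [20]. Proposition 8 uses a discrete form of the van Trees argument [10].

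## 4 Voting Along the Policy Graph

BF-Escape smooths each vote over its own radius, measured in policy steps. It correlates the noise across candidates, and it releases records in slow regions individually.

### 4.1 Generalizing the Reach

**Definition 1 (Escape time and escape scale).** For $v\in\mathcal T$ and $t>0$, let

$$\ell(v,t)=\min\{d_G(v,u):d(v,u)\ge t\},\qquad \kappa(t)=\max_S\sum_{v\in S}\frac t{\ell(v,t)}.$$

Here $\min\emptyset=\infty$, $t/\infty=0$, and $S$ ranges over $2t$-separated sets with $|S|\le n$. The *escape scale* is $\Lambda=\sup_{t>0}\min\{t,\kappa(t)/(n\sqrt\rho)\}$, as in (1).

Every speed $t/\ell(v,t)$ is at most $\min\{t,r\}$. An endpoint of a longest edge gives $\kappa(r)\ge r$, so

$$\Lambda\ge r/n.\tag{3}$$

The mechanism uses three public parameters:

$$
h=40L\Lambda,\qquad K=n\sqrt\rho\,\Lambda,\qquad
R=\begin{cases}\lceil5L/\sqrt\rho\,\rceil,&n\le N,\\ N,&n>N.\end{cases}
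$$

The resolution of the vote is $h$. The total speed at coarser scales is at most $K$. Each record will first be located to within $R$ policy steps.

### 4.2 The Vote

Define the *depth* of a point by

$$\lambda(x)=\max_{u\in\mathcal T}\ d_G\big(x,\ \mathcal T\setminus B(u,h)\big),$$

which may be infinite. Depth is a version of escape time that changes slowly along the graph:

$$1\le\ell(x,h)\le\lambda(x)\le\ell(x,2h),\qquad \lambda(y)\le\lambda(x)+d_G(x,y).\tag{4}$$

The lower bound takes $u=x$. The upper bound holds because a ball $B(u,h)$ containing $x$ lies inside $B(x,2h)$. The last inequality is the triangle inequality for $d_G$.

To choose the candidates $C$, scan $\mathcal T$ in order of nondecreasing depth. Keep each point that is at distance at least $2h$ from all points kept so far. Then $C$ is $2h$-separated, and we can assign each $y\in\mathcal T$ a candidate $c(y)$ with

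$$d(y,c(y))<2h,\qquad\lambda(c(y))\le\lambda(y).\tag{5}$$

A point $x$ of finite depth casts the vote

$$
\phi(x)=\frac{\sum_yu_x(y)^L\,e_{c(y)}}{\sum_yu_x(y)^L},\qquad u_x(y)=\Big(1-\frac{d_G(x,y)}{\lambda(x)}\Big)_+ .
$$

### 4.3 Noise on a Network

A *network* $F$ is a list of links $(a_j,b_j)\in\mathcal T^2$ with widths $s_j>0$. Its *cost* is $\sum_js_j\,d(a_j,b_j)$. Define

$$A_Fz=\sum_jz_js_j\,(e_{a_j}-e_{b_j}),\qquad\|\xi\|_F=\min\{\|z\|_2:A_Fz=\xi\}.$$

Our noise is $Z_F=A_F\gamma$, where $\gamma$ is standard Gaussian. It moves a random amount of mass along each link. We use three properties.

- **(N1)** $\mathbb E\|Z_F\|_W$ is at most the cost of $F$, by the triangle inequality.
- **(N2)** Adding $\sigma Z_F$ to a statistic whose sensitivity in $\|\cdot\|_F$ is $\Delta$ uses budget $\Delta^2/(2\sigma^2)$. Indeed, if $A_Fz=\xi$, then $\xi+\sigma Z_F$ and $\sigma Z_F$ are the images of $z+\sigma\gamma$ and $\sigma\gamma$ under $A_F$.
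- **(N3)** If $a$ and $b$ are joined by a walk of at most $k$ links, each of width at least $s$, then $\|e_a-e_b\|_F\le\sqrt k/s$. To see this, erase loops and send one unit along the remaining path.

### 4.4 The Mechanism

**Algorithm 1 (BF-Escape).** Let $F$ be the network of Lemma 6 below, which does not depend on the data.

1. For each record $x_i$, independently draw $Y_i\in\mathcal T$ with $\Pr[Y_i=y]\propto\exp\big(-\tfrac12\sqrt\rho\,d_G(x_i,y)\big)$.
2. If $\lambda(Y_i)>R$, define the constant response $\psi_i(x)=e_{Y_i}$. Otherwise define
$$\psi_i(x)=\phi(Y_i)+\chi_i(x)\big(\phi(x)-\phi(Y_i)\big),\qquad\chi_i(x)=\min\Big\{1,\Big(2-\frac{d_G(x,Y_i)}R\Big)_+\Big\},$$
where the second term is zero whenever $\chi_i(x)=0$.
3. Compute $\tilde H=\sum_i\psi_i(x_i)+\sigma Z_F$, with $\sigma=69L^{3/2}/\sqrt\rho$.
4. Return $\mathrm{Proj}(\tilde H)$.

By (4), step 2 evaluates $\phi$ only at points of depth at most $3R$. Steps 1 and 2 are needed because deeper regions can contain far more than $n$ candidates, and $\Lambda$ does not pay for noise on all of them.

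## 5 Optimal Error Under an Arbitrary Policy

We first prove the lower bound (§5.1). We then bound how much a policy edge changes the vote (§5.2) and route every such change through one cheap network (§5.3). This gives the upper bound (§5.4), whose logarithmic factor cannot be reduced in general (§5.5).

### 5.1 A Lower Bound for Every Mechanism

**Theorem 2 (Escape speed forces error).** *For every finite metric space, policy graph $G$, $n\ge1$, and $0<\rho\le1$,*
$$\mathrm{Err}(G)\ge\Lambda/64.$$

*Proof.* Fix $t>0$ and a $2t$-separated set $S$ with $|S|\le n$. Discard its points of infinite escape time. Let $g=\lfloor1/\sqrt\rho\rfloor\ge1/(2\sqrt\rho)$ and $a_v=g/\ell(v,t)$.

*Allocating records.* There are integers $k_v\ge0$ with $\sum_vk_v\le n$ and

$$\sum_v\min\{k_v,a_v\}\ge\tfrac12\min\Big\{n,\sum_va_v\Big\}.\tag{6}$$

To see this, compare two choices. Taking every $k_v=1$ makes the left side at least $\sum_v(a_v-\lfloor a_v\rfloor)$. Taking $k_v\le\lfloor a_v\rfloor$ with the largest allowed total makes it $\min\{n,\sum_v\lfloor a_v\rfloor\}$. These two values sum to at least $\min\{n,\sum_va_v\}$, so one choice satisfies (6).

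*Test functions.* Let $f_v(x)=(t-d(x,v))_+$. These functions are 1-Lipschitz and have disjoint supports. If $x\in B(v,t)$ and $y\in B(v',t)$ with $v\ne v'$, then

$$f_v(x)+f_{v'}(y)\le d(v,v')-d(x,v)-d(y,v')\le d(x,y).$$

Hence $\sum_v\pm f_v$ is 1-Lipschitz for every choice of signs, and

$$W_1(\mu,\nu)\ge\sum_{v\in S}|\langle f_v,\mu-\nu\rangle|.\tag{7}$$

*Hard instances.* Place $k_v$ records at $v$. Move them out of $B(v,t)$ along a shortest escape path, one record and one edge at a time. Over these $k_v\ell(v,t)$ moves, the sum of $f_v$ over the records falls from $k_vt$ to $0$. If $k_v\ge1$, cut the moves into $\lceil k_v/a_v\rceil$ consecutive runs of at most $g$ moves. During some run the sum falls by at least

$$\frac{k_vt}{\lceil k_v/a_v\rceil}\ \ge\ \frac t2\min\{k_v,a_v\}=:\beta_v.$$

Let $D_v^0$ and $D_v^1$ be the $k_v$ records before and after that run. If $k_v=0$, both are empty and $\beta_v=0$. For $\omega\in\{0,1\}^S$, let $D_\omega$ be the union of the $D_v^{\omega_v}$, padded to size $n$ with fixed records.

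*Indistinguishability.* Flipping $\omega_v$ changes $\langle f_v,H(D_\omega)/n\rangle$ by at least $\beta_v/n$ and takes at most $g$ neighbor steps. The two output laws have KL divergence at most $g^2\rho\le1$. By Pinsker's inequality, their total variation distance is less than $3/4$, so they share mass at least $1/4$.

At any output, the two errors on $f_v$ sum to at least $\beta_v/n$. The two expected errors therefore average at least $\beta_v/(8n)$. Averaging over $\omega$ and using (7) and (6), the error of the mechanism is at least

$$
\frac1{8n}\sum_v\beta_v\ \ge\ \frac t{32n}\min\Big\{n,\sum_va_v\Big\}\ \ge\ \frac1{64}\min\Big\{t,\ \frac1{n\sqrt\rho}\sum_v\frac t{\ell(v,t)}\Big\}.
$$

Take the supremum over $S$ and $t$. ∎

The escape paths may overlap and may pass through other balls. This is why the bound needs no assumption on $G$.

### 5.2 Sensitivity of the Vote

The upper bound uses the definition of $\Lambda$ only through (3) and the next lemma.

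**Lemma 3 (Total speed).** *Let $t\ge h$, and let $S$ be $2t$-separated with $\ell(v,t)\le6R$ for all $v\in S$. Then $\sum_{v\in S}t/\ell(v,t)\le K$.*

*Proof.* Since $t>\Lambda$, Definition 1 gives $\kappa(t)\le K$. It remains to show that $|S|\le n$. This is clear if $n>N$. Otherwise $6R\le36L/\sqrt\rho$, and any $n$ points of $S$ would give $\kappa(t)\ge nh/(6R)\ge\frac{40}{36}K>K$. ∎

**Lemma 4 (The vote changes at rate $L/\lambda$).** *Let $x$ have finite depth and let $(x,x')$ be a policy edge.*

*(a) Every candidate $c$ in the support of $\phi(x)$ has $d(x,c)<4h$ and $\lambda(c)<2\lambda(x)$.*

*(b) $\|\phi(x)-\phi(x')\|_1\le16L/\max\{\lambda(x),\lambda(x')\}$.*

*(c) If $d(x,x')\ge2h$, then $\phi(x)=e_{c(x)}$ and $\lambda(c(x))=1$.*

*Proof.* (a) If $u_x(y)>0$, then $d_G(x,y)<\lambda(x)\le\ell(x,2h)$. So $d(x,y)<2h$, and $\lambda(y)<2\lambda(x)$ by (4). Now apply (5).

(b) Write $\lambda=\lambda(x)$ and $\lambda'=\lambda(x')$, and assume $\lambda\ge\lambda'$ by symmetry. Fix $y$, and put $a=\min\{d_G(x,y),\lambda\}$ and $a'=\min\{d_G(x',y),\lambda'\}$. Then $|a-a'|\le1$ and $\lambda-\lambda'\le1$, so

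$$|u_x(y)-u_{x'}(y)|=\Big|\frac a\lambda-\frac{a'}{\lambda'}\Big|\le\frac{|a-a'|}\lambda+\frac{a'(\lambda-\lambda')}{\lambda\lambda'}\le\frac2\lambda.$$

Let $U=\sum_yu_x(y)^L$, which is at least $1$ because $u_x(x)=1$. Hölder's inequality gives $\sum_yu_x(y)^{L-1}\le N^{1/L}U^{(L-1)/L}\le2U$. The same holds for $x'$ and its sum $U'$. By the mean value theorem,

$$\|u_x^L-u_{x'}^L\|_1\le\frac{2L}\lambda\,(2U+2U')\le\frac{8L}\lambda\max\{U,U'\}.$$

The normalized vectors $u_x^L/U$ and $u_{x'}^L/U'$ are at $\ell_1$ distance at most $2\|u_x^L-u_{x'}^L\|_1/\max\{U,U'\}$. Merging coordinates through $c(\cdot)$ cannot increase this distance.

(c) Here $\ell(x,2h)=1$, so $\lambda(x)=1$ and $u_x$ is supported on $x$ alone. By (4) and (5), $\lambda(c(x))=1$. ∎

Parts (a) and (b) work together. A vote that changes quickly reaches only shallow candidates, and Lemma 3 limits how many of those there are.

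### 5.3 Routing the Changes

We need a weighted form of the greedy spanner of [2].

**Lemma 5 (Ordered spanner).** *Let $\Gamma$ be a graph on $v_1,\dots,v_m$ with $m\le N$, and let $\omega_1\ge\dots\ge\omega_m>0$. Give each edge $v_iv_j$ with $i<j$ the weight $\omega_j$. Then $\Gamma$ has a subgraph of total weight at most $2\sum_j\omega_j$ with the following property. The ends of each edge of $\Gamma$ are joined in the subgraph by a path of at most $2L$ edges, none lighter than that edge.*

*Proof.* Scan the edges in increasing order of their larger index. Keep an edge unless the edges already kept join its ends by a path of length at most $2L$. This gives the required paths, and the kept graph has no cycle of length at most $2L$.

Let $E_j$ be the number of kept edges among $v_1,\dots,v_j$. If $E_j>2j$, repeatedly deleting vertices of degree at most two leaves a nonempty subgraph of minimum degree at least three. In that subgraph, the non-backtracking walks of length $L$ from one vertex have at least $2^L>N$ distinct ends, which is impossible.

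So $E_j\le2j$. With $\omega_{m+1}=0$, the total weight is $\sum_j(\omega_j-\omega_{j+1})E_j\le2\sum_j\omega_j$. ∎

**Lemma 6 (One cheap network carries every change).** *There is a network $F$ of cost at most $58K$ such that*
$$\|\phi(x)-\phi(x')\|_F\le23L^{3/2}$$
*for every policy edge $(x,x')$ whose ends have depth at most $3R$.*

*Proof.* We build one network for edges shorter than $2h$ and another for the rest. Their union is $F$.

*Short edges.* Let $C'$ be the set of candidates of depth at most $6R$, ordered by nondecreasing depth. Let $\Gamma$ join those within distance $10h$ of each other. Apply Lemma 5 with vertex weights $1/\lambda(c)$, and use the edge weights as widths. By (4) and Lemma 3, the cost is at most

$$20\sum_{c\in C'}\frac h{\lambda(c)}\le20\sum_{c\in C'}\frac h{\ell(c,h)}\le20K.$$

Suppose $d(x,x')<2h$, and let $\lambda\le3R$ be the larger of the two depths. By Lemma 4(b), $\phi(x)-\phi(x')$ is a nonnegative combination of vectors $e_c-e_{c'}$ whose coefficients sum to at most $8L/\lambda$. Here $c$ and $c'$ lie in the supports of the two votes.

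By Lemma 4(a), $d(c,c')<10h$ and both candidates have depth less than $2\lambda$. They are therefore joined by at most $2L$ links of width at least $1/(2\lambda)$. By (N3),

$$\|\phi(x)-\phi(x')\|_F\le\frac{8L}\lambda\cdot2\lambda\sqrt{2L}\le23L^{3/2}.$$

*Long edges: the network.* Assume $r\ge2h$, since otherwise we are done. Lemma 3, applied at $t=r$ to one end of a longest edge, gives $r\le K$.

Let $t_j=4^j\max\{2h,r/N^2\}$, and call $j\ge0$ a *level* if $t_j\le r$. There are at most $\log_4N^2+1\le L$ levels. For each level, let $S_j$ be a maximal $2t_j$-separated set of endpoints of policy edges of length at least $t_j$. These points have $\ell(v,t_j)=1$, so Lemma 3 gives $t_j|S_j|\le K$.

Let $S_{-1}$ be the set of candidates of depth one. Lemma 3 gives $h|S_{-1}|\le K$, and therefore $t_0|S_{-1}|\le\max\{2K,r/N\}\le2K$. Thus $t_j|S_{j-1}|\le4K$ at every level.

Take the following links, all of width $1/L$.

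1. Link all pairs of points within distance $3r/N^2$. Their total length is at most $3r/2\le2K$.
2. At each level $j$, link each $a\in S_{j-1}$ to a fixed nearest point $\pi_j(a)\in S_j$, provided $d(a,\pi_j(a))\le3t_j$. The total length is at most $12K$ per level.
3. At each level $j$, take the subgraph given by Lemma 5, with unit weights, for the pairs of $S_j$ within distance $12t_j$. The total length is at most $24K$ per level.

The cost is at most $(2K+36KL)/L\le38K$.

*Long edges: the routes.* Suppose $d(x,x')\ge2h$. By Lemma 4(c), $\phi(x)-\phi(x')=e_{c(x)}-e_{c(x')}$, and both candidates lie in $S_{-1}$. If $d(x,x')<t_0$, then $t_0=r/N^2$ and $d(c(x),c(x'))\le3d(x,x')\le3r/N^2$. One link of the first kind suffices.

Otherwise $t_k\le d(x,x')<4t_k$ for some level $k$. Put $a_{-1}=c(x)$ and $a_j=\pi_j(a_{j-1})$ for $0\le j\le k$. We show by induction that $d(x,a_{j-1})\le t_j$. This holds for $j=0$ by (5). By maximality, $S_j$ has a point within $2t_j$ of $x$. Hence $d(a_{j-1},a_j)\le3t_j$, so this link is present, and $d(x,a_j)\le4t_j=t_{j+1}$.

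Define $a'_j$ from $x'$ in the same way. Then $d(a_k,a'_k)\le12t_k$, so $a_k$ and $a_k'$ are joined by at most $2L$ links of the third kind. Altogether, $c(x)$ and $c(x')$ are joined by at most $4L$ links. Property (N3) gives the bound $L\sqrt{4L}=2L^{3/2}$. ∎

### 5.4 A Nearly Matching Upper Bound

**Theorem 7 (Escape speed determines the error).** *For every metric space with $N\ge2$ points, policy graph $G$, $n\ge1$, and $0<\rho\le1$, BF-Escape is $(\rho,G)$-private and has error at most $10^4L^{3/2}\Lambda$. Hence*

$$\frac\Lambda{64}\ \le\ \mathrm{Err}(G)\ \le\ 10^4\,\big(\lceil\log_2N\rceil+1\big)^{3/2}\,\Lambda.$$

*Proof.* *Privacy.* The output law does not depend on the order of the records. We may therefore index two neighboring databases so that they differ only in record $i$, along an edge $(x,x')$.

In step 1, each weight and the normalizing sum change by a factor of at most $e^{\sqrt\rho/2}$. The likelihood ratios lie in $[e^{-\sqrt\rho},e^{\sqrt\rho}]$, so this step uses budget $\rho/2$.

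Now fix $Y_1,\dots,Y_n$ and put $\Delta=23L^{3/2}$. We claim that $\|\psi_i(x)-\psi_i(x')\|_F\le3\Delta$. The difference is zero if $\lambda(Y_i)>R$, or if both $x$ and $x'$ are at least $2R$ steps from $Y_i$.

In the remaining case, both points are within $2R$ steps of $Y_i$. By (4), all points within $2R$ steps of $Y_i$ have depth at most $3R$. Lemma 6 then applies to $(x,x')$ and to each edge of a shortest path from $Y_i$ to $x'$. Write

$$\psi_i(x)-\psi_i(x')=\chi_i(x)\big(\phi(x)-\phi(x')\big)+\big(\chi_i(x)-\chi_i(x')\big)\big(\phi(x')-\phi(Y_i)\big).$$

Its norm is at most $\Delta+\frac1R\cdot2R\Delta=3\Delta$, as claimed. Since $\sigma=3\Delta/\sqrt\rho$, step 3 uses budget $\rho/2$ by (N2). Composition gives budget $\rho$.

*Accuracy.* Suppose first that $d_G(x_i,Y_i)\le R$. If $\lambda(Y_i)>R$, then $d_G(x_i,Y_i)<\ell(Y_i,2h)$ by (4), so $d(x_i,Y_i)<2h$. Otherwise $\psi_i(x_i)=\phi(x_i)$, and Lemma 4(a) applies. In both cases $\psi_i(x_i)$ is a probability vector supported within $4h$ of $x_i$.

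If instead $d_G(x_i,Y_i)>R$, then $\psi_i(x_i)$ is supported within $4h+d(x_i,Y_i)$ of $x_i$. Moreover $d(x_i,Y_i)\le Nr$, since $Y_i$ lies in the component of $x_i$. This event is impossible when $n>N$. When $n\le N$, its probability is at most $Ne^{-5L/2}\le N^{-2}$, and $r/N\le r/n\le\Lambda$ by (3). In all cases,

$$\mathbb E\|\psi_i(x_i)-e_{x_i}\|_W\le4h+\Lambda.$$

By (N1) and Lemma 6, $\mathbb E\|\sigma Z_F\|_W\le58\sigma K=4002\,L^{3/2}n\Lambda$. By (2), the error is at most $2(160L+1+4002L^{3/2})\Lambda\le10^4L^{3/2}\Lambda$. ∎

**Remark 1 (Pure Blowfish privacy).** For $0<\epsilon\le1$, the optimal error under pure $\epsilon$-Blowfish privacy lies between $\Lambda/64$ and $O(L^2)\Lambda$, with $\Lambda$ evaluated at $\rho=\epsilon^2$. The lower bound follows from Theorem 2 and fact 3 of §2.1.

For the upper bound, define $\|\cdot\|_F$ with $\|z\|_1$. Then (N3) gives $k/s$, and the proof of Lemma 6 gives $32L^2$. Laplace coefficients of scale $96L^2/\epsilon$ make step 3 $\epsilon$-private, and step 1 already is. Running both at $\epsilon/2$ at most doubles $\Lambda$.

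### 5.5 The Exponent Is Tight

Let $\mathcal T=\{0,1\}^J\cup\{o\}$. Distinct strings with a longest common prefix of length $j$ are at distance $2^{-j}$, and $o$ is at distance $1$ from every string. Let $G$ be the star centered at $o$.

**Proposition 8 (The factor $\log^{3/2}N$ is necessary).** *For this instance, if $J\ge400$, $0<\rho\le1$, and $n\ge2^J\lceil\sqrt{J/\rho}\,\rceil$, then*

$$\Lambda\le\frac2{n\sqrt\rho}\qquad\text{and}\qquad\mathrm{Err}(G)\ge\frac{J^{3/2}}{160\,n\sqrt\rho}.$$

*Proof sketch.* The error dominates a sum over the $J$ levels of the average error in a Haar coefficient. By orthogonality, the levels share one privacy budget. A typical coefficient thus has error of order $\sqrt{J/\rho}$. Appendix A.1 gives the full proof. ∎

## 6 How Far BF-Soft Can Be Improved

We now compare BF-Soft with the optimum, first on threshold policies and then on policies whose speed varies across the domain.

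### 6.1 Threshold Policies

Let $\mathcal T=\{0,\frac1M,\dots,1\}^p\times\mathcal A$, where $\mathcal A$ is a product of zero or more flat categorical attributes. Use the Gower distance, with positive weights $w_i$ that sum to one. A numeric attribute contributes $w_i|x_i-y_i|$ and a categorical one contributes $w_i\mathbf 1[x_i\ne y_i]$.

As in [17], each policy edge changes one attribute. Numeric attribute $i$ protects all changes of size at most $\theta_i\in\{0,\frac1M,\dots,1\}$. Each categorical attribute carries an arbitrary graph, possibly empty. Constants in this subsection depend only on the schema, meaning $p$, the weights, and $|\mathcal A|$.

**Theorem 9 (Optimal error for threshold policies).** *Let $p\ge3$, $r>0$, $0<\rho\le1$, and $1\le n\sqrt\rho\le M^p$. Put*
$$\delta=(n\sqrt\rho)^{-1/p},\qquad\tau^*=\min\{\delta,\ (r\delta^p)^{1/(p+1)}\}.$$
*Then $\mathrm{Err}(G)\asymp\min\{r/\sqrt\rho,\ \tau^*\}$. One round of BF-Soft at temperature $\tau^*$ on a grid of candidates, followed by a projection, has error $O(\tau^*)$.*

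*Proof sketch.* At scale $t$, about $t^{-p}$ separated points have speed of order $\min\{t,r\}$. Theorem 2 then gives the lower bound. For BF-Soft, smoothing costs $O(\tau)$ and noise costs $O(q\,\tau^{1-p}\delta^p)$. Appendix A.2 gives the full proof. ∎

| Reach | Optimal error | Attained by |
|---|---|---|
| $r\ge\delta$ | $\delta$ | a standard zCDP mechanism |
| $\sqrt\rho\,n^{-1/p}\le r\le\delta$ | $(r/(n\sqrt\rho))^{1/(p+1)}$ | BF-Soft and a projection |
| $r\le\sqrt\rho\,n^{-1/p}$ | $r/\sqrt\rho$ | noise on each record |

*Weak budgets.* The first row is the case $\rho\ge n^{-2}r^{-2p}$. There, no mechanism gains more than a constant factor from the policy. Hu et al. observe that their advantage disappears at large $\rho$ or $n$. Their experiments measure marginal error, so Theorem 9 agrees with this trend without predicting their crossover points.

*Binary attributes.* One protected categorical pair makes $r$ a constant. The optimal error then has the standard order $\delta$, even if every numeric attribute is left unprotected. In Wasserstein error, the categorical floor that [17] identifies for its own calibration therefore binds every mechanism.

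*The value of less noise.* In the middle row, the noise ratio at the optimal temperature is $q\asymp r/\tau^*=(\tau^*/\delta)^p$. A noise ratio of $q$ thus corresponds to an error ratio of order only $q^{1/p}$.

### 6.2 Policies That Reach Does Not Describe

In the next result, the rounds, candidates, temperatures, budget split, and post-processing are arbitrary. The total budget is $\rho$.

**Proposition 10 (Calibrating to reach can lose a polynomial factor).** *Let $n\ge2$, $0<\rho\le1$, and $n\sqrt\rho\ge1$. Let $\mathcal T=\{0,\frac1n,\dots,1\}^p$ with equal Gower weights, and protect consecutive values of every attribute.*

*(a) Let $p=2$, and also protect the pair $\{0,1\}$ of the first attribute. Then Hard and BF-Soft have error $\Omega((n\sqrt\rho)^{-1/2})$, while $\mathrm{Err}(G)=O(\log^{3/2}n/(n\sqrt\rho))$.*

*(b) Let $p=\lceil8\ln n\rceil$, and add one edge between $(0,\dots,0)$ and $(1,\dots,1)$. Then Hard and BF-Soft have error at least $1/512$, while $\mathrm{Err}(G)=O(\log^3n/(n\sqrt\rho))$.*

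*Proof.* Let $G_r$ join all pairs within distance $r$. The calibration of BF-Soft makes it $(\rho,G_r)$-private. Since $G$ is connected, Hard uses sensitivity $0$ only when all points have the same nearest candidate, so it is private even for the complete graph. Both methods therefore have error at least $\mathrm{Err}(G_r)$.

Under $G$, call $v$ *slow at scale $t$* if $B(v,t)$ contains no endpoint of an added edge. Every edge leaving a point of that ball then has length $1/(pn)$. So $v$ has speed at most $1/(pn)$, and slow points contribute at most $1$ to $\kappa(t)$. Also, $\kappa(t)=0$ for $t>1$.

(a) Here $r=1/2$. Let $\delta=(n\sqrt\rho)^{-1/2}$ and $t=\delta/4$. A subgrid with spacing in $[\delta,2\delta]$ is $2t$-separated and has at least $n\sqrt\rho/4$ points. Under $G_r$, each has $\ell(v,t)=1$. The escape scale of $G_r$ is thus at least $\delta/16$, and Theorem 2 applies.

Under $G$, a point that is not slow at scale $t$ has first coordinate within $2t$ of $0$ or $1$. In each of these two strips, $2t$-separated points differ by at least $2t$ in the second coordinate. So there are at most $2+1/t$ such points, each of speed at most $t$. Hence $\kappa(t)\le4$ for all $t$. Apply Theorem 7 with $L=O(\log n)$.

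(b) Here $r=1$ and $G_r$ is complete. By Hoeffding's inequality, a ball of radius $1/4$ around a point of $\{0,1\}^p$ contains at most an $e^{-p/8}\le1/n$ fraction of $\{0,1\}^p$. Greedy selection therefore gives $n$ points that are $\frac14$-separated. The escape scale of $G_r$ is at least $1/8$, so $\mathrm{Err}(G_r)\ge1/512$.

Under $G$, at most two points of a $2t$-separated set are not slow, so $\kappa(t)\le3$. Apply Theorem 7 with $L=O(\log^2n)$. ∎

## 7 Conclusion and Future Work

For budgets $\rho\le1$, the worst-case Wasserstein error permitted by a Blowfish policy is its escape scale, up to a factor $O(\log^{3/2}N)$. That factor cannot be reduced in general. On the threshold policies of Theorem 9, the escape scale depends on the policy only through its reach, and BF-Soft with a projection is optimal up to constants unless per-record noise does better. When speeds vary across the domain, calibrating to reach can lose a factor of nearly $n\sqrt\rho$.

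Our results do not cover participation edges, public constraints, or the marginal errors used in the experiments of [17]. BF-Escape enumerates the domain, and we have not optimized its constants, so it establishes what is attainable and is not a practical synthesizer. It remains open whether its error can be matched in time polynomial in the number of attributes. It is also open whether an evolutionary loop that learns its candidates privately can match it.

## A Full Proofs

### A.1 Proof of Proposition 8

*The escape scale.* For $t>1$ we have $\kappa(t)=0$. For $t\le1$, let $j\ge0$ be least with $2^{-j}<2t$, so that $2^j\le1/t$. Distinct strings in a $2t$-separated set cannot share a prefix of length $j$. The set thus has at most $1+1/t$ points, each of speed at most $t$. So $\kappa(t)\le2$, and $\Lambda\le2/(n\sqrt\rho)$.

*Haar coefficients.* Let $m=2^J$ and $k=\lceil\sqrt{J/\rho}\,\rceil$. Draw the counts $X=(X_x)_{x\in\{0,1\}^J}$ independently and uniformly from $\{1,\dots,k\}$, and place the remaining records at $o$. Let $P_X$ be the output law of a private mechanism on this database, and let $\nu\sim P_X$.

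For each string $a$ of length $|a|<J$, let $u_a$ equal $+1$ on extensions of $a0$, $-1$ on extensions of $a1$, and $0$ elsewhere. These vectors are orthogonal, and

$$\|u_a\|_1=\|u_a\|_2^2=m2^{-|a|},\qquad\sum_a2^{-|a|}=J.$$

Every function $\frac14\sum_a\pm2^{-|a|}u_a$ is 1-Lipschitz. Indeed, on two strings with a common prefix of length $j$, the terms with $|a|<j$ agree, and the rest differ by at most $\frac12\sum_{i\ge j}2^{-i}\le2^{-j}$. The function also vanishes at $o$ and is bounded by $1/2$. With $\Delta_a=\langle u_a,X\rangle-n\langle u_a,\nu\rangle$, we obtain

$$n\,W_1\big(H(D)/n,\nu\big)\ge\tfrac14\sum_a2^{-|a|}\,|\Delta_a|.\tag{8}$$

*Sharing the budget.* Let $V_x=\frac{dP_{X-e_x}}{dP_X}(\nu)-1$. The two databases involved are neighbors. The Rényi bound of order two gives $\mathbb EV_x^2\le e^{2\rho}-1\le7\rho$. Put $s_a=(\mathbb E\langle u_a,V\rangle^2)^{1/2}/\|u_a\|_2^2$. By Bessel's inequality,

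$$\sum_a2^{-|a|}s_a^2=\frac1m\sum_a\frac{\mathbb E\langle u_a,V\rangle^2}{\|u_a\|_2^2}\le\frac1m\,\mathbb E\|V\|_2^2\le7\rho.\tag{9}$$

*One coefficient.* For $\alpha>0$, let $\mathrm{cl}$ denote clipping to $[-\alpha,\alpha]$. Multiplying by $1+V_x$ changes the law of $\nu$ to $P_{X-e_x}$. The law of $X-e_x$ is within total variation $1/k$ of the law of $X$. Substituting $X'=X-e_x$ therefore gives

$$\Big|\,\mathbb E\big[\mathrm{cl}(\Delta_a)V_x\big]-\mathbb E\big[\mathrm{cl}(\Delta_a+u_a(x))-\mathrm{cl}(\Delta_a)\big]\Big|\le\frac{2\alpha}k.$$

For $x$ in the support of $u_a$,

$$u_a(x)\big(\mathrm{cl}(\Delta_a+u_a(x))-\mathrm{cl}(\Delta_a)\big)\ge\mathbf 1\big[|\Delta_a|\le\alpha-1\big].$$

Average over this support and apply Cauchy–Schwarz:

$$\Pr\big[|\Delta_a|\le\alpha-1\big]\le\frac{\mathbb E[\mathrm{cl}(\Delta_a)\langle u_a,V\rangle]}{\|u_a\|_1}+\frac{2\alpha}k\le\alpha b_a,\qquad b_a:=s_a+\frac2k.$$

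Choosing $\alpha=1/(2b_a)$ gives $\mathbb E|\Delta_a|\ge\frac1{4b_a}-\frac12$. This bound is trivial when $\alpha\le1$.

*Summing.* By (9) and Cauchy–Schwarz, $\sum_a2^{-|a|}b_a\le\sqrt{7J\rho}+2J/k\le5\sqrt{J\rho}$. A second application gives $\sum_a2^{-|a|}/b_a\ge J^2/(5\sqrt{J\rho})$. Hence, for $J\ge400$,

$$\sum_a2^{-|a|}\,\mathbb E|\Delta_a|\ge\frac{J^{3/2}}{20\sqrt\rho}-\frac J2\ge\frac{J^{3/2}}{40\sqrt\rho}.$$

Together with (8), this proves the claim. ∎

### A.2 Proof of Theorem 9

Let $w$ be the smallest weight and let $\eta=\min\{r/\sqrt\rho,\tau^*\}$. The term $(r\delta^p)^{1/(p+1)}$ lies between $r$ and $\delta$, so

$$w/M\le\min\{r,\delta\}\le\eta\le\tau^*\le1.$$

For $b\in[w/M,1]$, let $Q_b$ consist of the points whose numeric coordinates are multiples of $\lceil bM\rceil/M$. This spacing lies between $b$ and $b(1+1/w)$. So $|Q_b|\asymp b^{-p}$, and every point of $\mathcal T$ is within $O(b)$ of $Q_b$.

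*Lower bound.* Let $t=w\eta/2$. The points of $Q_\eta$ with a fixed categorical part are $2t$-separated, and there are $\Omega(\eta^{-p})$ of them.

Suppose a numeric attribute attains the reach, so that $r=w_i\theta_i$. Move that coordinate toward the farther end of $[0,1]$ in steps of $\theta_i$, shortening the last step if needed. Since $t\le w_i/2$, this shows $\ell(v,t)\le\lceil t/r\rceil$.

If a categorical attribute attains the reach, choose the fixed categorical part to contain an end of one of its protected pairs. Then $\ell(v,t)=1$.

In both cases each speed is at least $\frac12\min\{t,r\}$. Using at most $n$ of these points,

$$\frac{\kappa(t)}{n\sqrt\rho}\gtrsim\min\Big\{\frac1{\sqrt\rho},\Big(\frac\delta\eta\Big)^p\Big\}\cdot\min\{\eta,r\}.$$

Each of the four products $\eta/\sqrt\rho$, $r/\sqrt\rho$, $\eta(\delta/\eta)^p$, and $r(\delta/\eta)^p$ is at least $\eta$. So $\Lambda\gtrsim\eta$, and Theorem 2 gives $\mathrm{Err}(G)\gtrsim\eta$.

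*Noise on each record.* If a categorical pair is protected, then $r/\sqrt\rho\ge w$, and any fixed output has error at most $1=O(r/\sqrt\rho)$. Otherwise, add $\mathcal N(0,\theta_i^2/(2\rho))$ to each numeric coordinate $i$ of every record, and round to the nearest grid value. An edge changes one coordinate by at most its threshold, so this is $(\rho,G)$-private. Rounding at most doubles each displacement, and $w_i\theta_i\le r$. The error is $O(r/\sqrt\rho)$.

*BF-Soft.* Let $\tau=\tau^*$, and use the candidates $Q_\tau$. Every point $x$ has a candidate within $O(\tau)$, so its softmax denominator is $\Omega(1)$. For $j\ge1$, it has $O(j^p)$ candidates within $j\tau$. Its vote therefore moves its mass by an average distance

$$O\Big(\tau\sum_{j\ge1}j^{p+1}e^{-(j-1)}\Big)=O(\tau).$$

The noise is independent across the $m\asymp\tau^{-p}$ candidates, with standard deviation $\sigma=q/\sqrt\rho$, where $q\le\min\{1,r/\tau\}$. Adjust the released value of one fixed candidate so that the total is $n$, and apply $\mathrm{Proj}$. Both steps are post-processing.

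We bound the adjusted noise $Z$ by the usual dyadic argument (compare [11, 16]). Let $J$ be least with $2^{-J}<\tau$. For $0\le j\le J$, partition the candidates by their categorical part and their dyadic cube of side $2^{-j}$. Cells at level $J$ hold at most one candidate. Choose a representative in each nonempty cell.

Starting at level $J$, move the total noise of each cell to the representative of its parent. At level $0$, move it to the fixed candidate. This cancels $Z$. A move at level $j$ has length $O(2^{-j})$. By Cauchy–Schwarz, the expected mass moved at that level is at most $\sigma\sqrt{m|\mathcal A|2^{jp}}$. Since $p\ge3$, the finest level dominates:

$$\mathbb E\|Z\|_W\lesssim\sigma\sqrt m\sum_{j=0}^J2^{j(p/2-1)}\lesssim\sigma\,\tau^{1-p}.$$

By (2), the error is $O\big(\tau+\min\{1,r/\tau\}\,\tau^{1-p}\delta^p\big)$. The second term is at most $\tau$ both when $\tau=\delta$ and when $\tau^{p+1}=r\delta^p$. So the error is $O(\tau^*)$.

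Taking $q=1$ and $\tau=\delta$ in the same argument gives the standard zCDP mechanism in the first row of the table. ∎
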